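# A Quasi-Polynomial Approximation Scheme for Rational Least Squares Problems on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares fit of $m$ data $y_i$ by a univariate rational function whose numerator and denominator have prescribed degrees less than $m$. The nodes lie on the real axis or on the upper half of the imaginary axis. A deterministic algorithm finds a fit whose sum of squares exceeds the global infimum by at most $\varepsilon\|y\|^2$. It takes time $m^{O(\log^2(N/\varepsilon))}$, where $N$ is the input length. The degrees are not increased, and no assumption is made on the residual or on the separation of the poles. The same bound holds for fitting a sequence by a solution of a linear recurrence of prescribed order. Conversely, for arbitrary real nodes and unrestricted poles, the rational problem is NP-hard even with unit weights. Under the Exponential Time Hypothesis, the exponent 2 on $\log(1/\varepsilon)$ cannot be lowered for that problem.

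**Key words:** nonlinear least squares problems, rational approximation, exponential fitting, global optimization, computational complexity

## 0 Introduction

This paper concerns the nonlinear least squares problem

$$f^*=\inf_R f(R),\qquad f(R)=\sum_{i=1}^m|y_i-w_iR(t_i)|^2, \tag{1}$$

where

$$R=p/q,\qquad \deg p\le\nu,\quad \deg q\le n,\quad q(t_i)\ne0\ \ (1\le i\le m). \tag{2}$$

The coefficients lie in $\mathbb F=\mathbb R$ or $\mathbb C$. One may also forbid zeros of $q$ in a convex region $\Omega$, for instance to obtain a stable transfer function. Functions satisfying these conditions are called *admissible*.

Yang and Sun [1] treat nonlinear least squares problems by combining Davidon's conic model [2] with a structured secant update and an adaptive trust region. Their convergence theory concerns stationary points. Their test set, taken from [3], includes the Kowalik–Osborne problem, a rational fit with $(\nu,n)=(1,2)$. All four runs reported for it stop at $2.1184\cdot10^{-4}$, while the listed optimum is $1.53752\cdot10^{-4}$. We ask what it costs to guarantee a nearly optimal rational fit as the degrees grow.

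The standard methods, such as variable projection [4, 5], vector fitting [6] and AAA [7], give no such guarantee. Global methods use semidefinite hierarchies [8], multiparameter eigenvalue problems for the related realization problem [9], or general real algebraic algorithms [10]. To our knowledge, none has a running time bound subexponential in $n$. For sums of undamped exponentials, Chen et al. [11] obtain polynomial time by leaving the model class and losing a constant factor in the error. On the negative side, sums of ratios in many variables are hard to optimize [12], and scalar $H_\infty$ rational approximation was recently shown to be NP-hard [13]. These results concern other objectives than (1).

Let $N$ be the binary length of the input, and let $0<\varepsilon\le1/2$. For $\nu,n<m$ and nodes on a line as specified in Assumption 1.1, we compute an admissible $R$ with

$$f(R)\le f^*+\varepsilon\|y\|^2\qquad\text{in time}\qquad m^{O(\log^2(N/\varepsilon))} \tag{3}$$

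(Theorem 2.4). The infimum need not be attained. Corollary 2.5 gives the same result for fitting by linear recurrences, that is, for exponential fitting at equally spaced times. For real nodes and $\Omega=\emptyset$, Theorem 3.5 shows that (1) is NP-hard. It also shows that the Exponential Time Hypothesis excludes time $\exp O((\log N)^C(\log(1/\varepsilon))^{2-\delta})$ for all constants $C$ and $\delta>0$.

The algorithm writes $R$ as a product of linear fractional factors, the one-dimensional maps underlying the conic model. Partial fractions can cancel catastrophically, but products preserve relative accuracy. A group of factors acts on distant nodes through a few moments, so groups can be optimized separately.

The expansions used for this are those of the fast multipole method [14]. Dynamic programming over a geometric dissection follows Arora [15], and covers by rounded moments appear in [16]. The lower bound uses routing in the spirit of Marx [17] and barycentric interpolation [18].

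Section 1 states the algorithm and Section 2 analyzes it. Section 3 proves the lower bounds, and Section 4 contains closing remarks.

## 1 Our Algorithm

**Assumption 1.1**

(i) The numbers $t_i,y_i,w_i$ have rational real and imaginary parts. Moreover $m\ge2$, $y\ne0$, $w_i\ne0$ and $0\le\nu,n<m$.

(ii) The nodes are distinct, and are either all real or all in $\mathrm i[0,\infty)$.

(iii) $\Omega$ is empty, or is an intersection of finitely many rational open half-planes and contains all nodes. If $\mathbb F=\mathbb R$, it is symmetric about the real axis.

After a real affine change of variable, $t_i=\theta x_i$ with $x_i\in[0,1]$ and $\theta\in\{1,\mathrm i\}$. We also scale $y$ so that $1/2\le\|y\|\le1$. These changes increase $N$ at most polynomially, and we now let $N$ denote the new length. In Sections 1 and 2, *polynomial* means $(N/\varepsilon)^{O(1)}$.

Let $\eta$ be the largest power of two below $\varepsilon/(C_0N^4)$, where $C_0$ is a sufficiently large absolute constant. Choose a power of two $\delta_0\le1$, with $\log(1/\delta_0)=O(N)$, that bounds the following quantities from below:

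- all $|w_i|$ and $1/|w_i|$;
- the distances between distinct points among the $t_i,\bar t_i$;
- the distances from the nodes to the complement of $\Omega$, if $\Omega\ne\emptyset$.

Put

$$\rho=\eta\delta_0,\qquad B=(2/\rho)^{2m},\qquad \rho_0=\rho\eta/(4B^2).$$

**Factors.** Let $G(a;r_1,r_2)$ be the union, over powers of two $r\in[r_1,r_2]$, of the points of $r\eta(\mathbb Z+\mathrm i\mathbb Z)$ within distance $2r$ of $a$. Let $Z$ consist of the points of $\bigcup_iG(t_i;\rho_0,2/\eta)$ at distance at least $\rho_0/2$ from every node. If $\mathbb F=\mathbb R$, keep only those with $\operatorname{Im}z\ge0$. Let

$$\mathcal C=(\mathbb F\cap G(0;\eta/B,4B))\setminus\{0\}.$$

Both $Z$ and $\mathcal C$ have polynomial size.

A *factor located at* $z\in Z$ is $(t-z)^{\pm1}$. If $\mathbb F=\mathbb R$ and $z$ is not real, it is $[(t-z)(t-\bar z)]^{\pm1}$ instead. The exponent $-1$ is allowed only for $z\notin\Omega$.

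A *product* is a formal product of factors, without cancellation. Its *type* is the pair of its numerator and denominator degrees. We always require the type to be at most $(\nu,n)$ and discard anything larger. The products of factors from a set $\mathcal A$ form the set $\mathcal P(\mathcal A)$.

**Nets.** For a set $T$ of nodes, define

$$d_T(X,X')=\max_{t\in T}\left|\operatorname{Log}\frac{X(t)}{X'(t)}\right|,$$

with the principal logarithm and $d_\emptyset=0$. This is a pseudometric, and $d_T(XY,X'Y)=d_T(X,X')$.

To *group a list on* $T$, scan its products in order. A product joins the group of an earlier leader if they have the same type and distance at most $\eta$. Otherwise it becomes the leader of a new group.

To compute $\operatorname{Net}(\mathcal A,T)$, start from the list $\{1\}$ and perform $2m$ rounds. In each round, multiply every listed product by $1$ and by each factor in $\mathcal A$, group the results on $T$, and keep the leaders. Induction on the number of factors gives

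$$\text{each }X\in\mathcal P(\mathcal A)\text{ has an }X'\in\operatorname{Net}(\mathcal A,T)\text{ of the same type with }d_T(X,X')\le2m\eta. \tag{4}$$

**The tree.** Start from the interval $[-1,2)$. If an interval $I$ contains at least two of the $x_i$, divide its middle third into $m+1$ equal parts. Split $I$ at the midpoint of a part whose interior contains no $x_i$. The resulting half-open intervals that contain some $x_i$ are the children of $I$.

Lengths decrease by a factor of at least $3/2$, so the tree has $O(mN)$ intervals. By induction from the root,

$$\text{both endpoints of }I\text{ are at distance at least }\frac{|I|}{6(m+1)}\text{ from every }x_i. \tag{5}$$

Associate with $I$ the box

$$\Box_I=\{\theta(x+\mathrm i v):x\in I,\ |v|\le|I|\}.$$

Let $T_I$ be the set of nodes in this box and $\mathcal A_I$ the set of factors located in it. A superscript $c$ denotes the complement, and $T_*$ is the set of all nodes. Let $\mathcal B_I$ consist of the factors of $\mathcal A_I$ that belong to no child's box.

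Finally, for fixed $c\in\mathcal C$, define the truncated cost

$$\Psi_T(X)=\sum_{t_i\in T}\min\{1,|y_i-cw_iX(t_i)|^2\},\qquad \Psi=\Psi_{T_*}.$$

**Algorithm 1.2**

Step 0. Construct $Z$, $\mathcal C$ and the tree. Perform Steps 1–4 for each $c\in\mathcal C$.

Step 1. Visit the intervals $I$, children before parents, and compute a list $\mathcal L_I$ by Steps 2 and 3.

Step 2. Form all products of one member of $\operatorname{Net}(\mathcal B_I,T_*)$ and one member of the list of each child. Group them on $T_I^c$.

Step 3. For each group and each $Y\in\operatorname{Net}(\mathcal A_I^c,T_I)$, put into $\mathcal L_I$ a member $X$ of the group that minimizes $\Psi_{T_I}(XY)$.

Step 4. At the root $I$, minimize $\Psi(XY)$ over $X\in\mathcal L_I$ and $Y\in\operatorname{Net}(\mathcal A_I^c,T_*)$, subject to the bound on the type of $XY$. Record $cXY$.

Step 5. Among $0$ and the recorded functions, return one with the least value of $f$.

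**Remark 1.3** The analysis is written for exact comparisons. Computing distances and costs with absolute error less than $\eta/2$ only changes the constants in (4) and Lemma 2.3. Polynomially many bits suffice for this accuracy.

## 2 Convergence Property

Along the path $u_s=ue^{s\xi}$, the derivative of $|y_i-u_s|^2$ has modulus at most $4|\xi|$ wherever $|y_i-u_s|\le1$, because $|u_s|\le2$ there. Hence

$$|\Psi_T(X)-\Psi_T(X')|\le4|T|\,d_T(X,X'). \tag{6}$$

We first show that the grids lose little. Some care is needed because a good fit may have zeros and poles arbitrarily close to the nodes.

**Lemma 2.1** There are $c\in\mathcal C$ and a product $X$ with $f(cX)\le f^*+O(m^2\eta)$.

**Proof** Choose an admissible $R=p/q$ with $f(R)\le f^*+\eta\le2$. By perturbing $p$, we may assume that it vanishes at no node. Write $R$ as $c$ times a quotient of monic polynomials. We call the zeros of these two polynomials *roots*.

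For each root with $|z|>1/\eta$, replace $t-z$ by the constant $-z$. This multiplies the values at the nodes by $1+O(m\eta)$. Afterwards $|w_iR(t_i)|\le4$ for all $i$.

Call a root *attached to* $t_i$ if its distance from $t_i$ is at most $\rho$. If $\Omega\ne\emptyset$, no pole is attached. Let $k_i$ be the product of $(t_i-z)/\rho$ over the zeros attached to $t_i$, divided by the corresponding product over the poles. Then

$$w_iR(t_i)=c\,g_ik_i,\qquad B^{-1}\le|g_i|\le B.$$

Since $\nu<m$, some node has no attached zero. There $|k_i|\ge1$, and so $|c|\le4B$.

We may move attached roots radially outwards within their discs, moving conjugates along if $\mathbb F=\mathbb R$. Each $g_i$ then changes by a factor $1+O(m\eta)$, and $\arg k_i$ does not change.

Such moves can replace $|k_i|$ by any $k_i'$ between $|k_i|$ and $1$. Indeed, raise the relative distances $|t_i-z|/\rho$ of the zeros to a common power in $[0,1]$, so that their product becomes $\min(1,k_i')$. Treat the poles likewise, with target $\min(1,1/k_i')$. Every attached root then has distance at least $\rho\min(k_i',1/k_i')$ from its node.

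Put $\Lambda=\max\{1,\eta/(B|c|)\}$. Replace $c$ by $\Lambda c$, and use

$$k_i'=\begin{cases}\max\{1,|k_i|/\Lambda\},&|k_i|\ge1,\\ \max\{|k_i|,\eta/(4B^2)\},&|k_i|<1.\end{cases}$$

With $g_i$ held fixed, each number $cg_ik_i$ is either unchanged or has modulus at most $\eta$ both before and after. The new constant satisfies $\eta/B\le|c|\le4B$, and therefore $k_i'\le4B^2/\eta$. All roots now have distance at least $\rho_0$ from all nodes.

It remains to round. Suppose a root has distance in $(r/2,r]$ from its nearest node, where $r$ is a power of two. Move it to a corner of its cell in $r\eta(\mathbb Z+\mathrm i\mathbb Z)$. If $\mathbb F=\mathbb R$, do this in the closed upper half-plane and reflect, and move a real root to an endpoint of its real lattice segment. For a pole, one of the available points is outside $\Omega$, since $\Omega$ is convex.

Each linear factor changes by relative error at most $4\eta$ at every node. Round $c$ in the same manner. Altogether each $w_iR(t_i)$ has changed by $O(m\eta)$, which proves the lemma. ∎

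The next lemma bounds the information that passes between a box and its exterior.

**Lemma 2.2** Let $(\mathcal A,T)$ be one of

$$(\mathcal A_I^c,T_I),\qquad(\mathcal A_I,T_I^c),\qquad(\mathcal B_I,T_*).$$

Then $\mathcal P(\mathcal A)$ can be divided into at most $\Xi=m^{O(\log^2(N/\varepsilon))}$ classes of $d_T$-diameter at most $\eta/2$.

**Proof** Suppose first that a set of nodes lies within distance $r$ of a node $a$, and that all roots of a product $X$ have distance at least $2r$ from $a$. On this set,

$$X(t)=X(a)\exp\sum_{l\ge1}b_l\Big(\frac{t-a}{r}\Big)^l,\qquad|b_l|\le2m\,2^{-l}. \tag{7}$$

The tail after $L=O(\log(m/\eta))$ terms is at most $\eta/8$. By the definition of $Z$, the number $\operatorname{Log}X(a)$ is polynomially bounded. Round it and $b_1,\dots,b_L$ with error at most $\eta/(8(L+1))$ each. There are $\exp O(\log^2(N/\varepsilon))$ outcomes. Two products with the same outcome have distance at most $\eta/2$ on this set of nodes.

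Now take one of the first two pairs. Let $\Delta(t_i)$ be the distance from $x_i$ to the nearer endpoint of $I$. Sort the nodes of $T$ with $\Delta\le4|I|$ by that endpoint, by the side on which they lie, and by $\lfloor\log_{3/2}(\Delta/|I|)\rfloor$. By (5) this gives $O(\log m)$ sets.

Each set lies within distance $\Delta(a)/2$ of any of its members $a$. A location $z$ on the other side of the boundary of $\Box_I$ satisfies $|z-a|\ge\Delta(a)$. A conjugate root $\bar z$ is no closer, since $z$ and $a$ then both lie in the closed upper half-plane. Thus (7) applies to each set.

Nodes with $\Delta>4|I|$ occur only for the second pair. Fix $a\in T_I$. Every location satisfies $|z-a|\le2|I|$, whereas $|t-\bar a|\ge|t-a|\ge4|I|$. Consequently

$$X(t)=(t-a)^{e}(t-\bar a)^{e'}\exp\sum_{l\ge1}\left[b_l\Big(\frac{4|I|}{t-a}\Big)^l+b_l'\Big(\frac{4|I|}{t-\bar a}\Big)^l\right],$$

where $e,e'$ are integers of modulus at most $m$ and $|b_l|,|b_l'|\le2m2^{-l}$. Record $e,e'$ and round as before. The common refinement of these $O(\log m)$ partitions proves the assertion for the first two pairs.

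For the third pair, use the second pair on $T_I^c$, and the first pair of each child on that child's nodes. If $I$ is a leaf, round $\operatorname{Log}X$ at its single node instead. Again take the common refinement. ∎

**Lemma 2.3** Let $n_I$ be the number of intervals in the subtree rooted at $I$. Suppose that $X\in\mathcal P(\mathcal A_I)$, $Y\in\mathcal P(\mathcal A_I^c)$, and $XY$ has type at most $(\nu,n)$. Then some $X'\in\mathcal L_I$ of the same type as $X$ satisfies

$$\Psi(X'Y)\le\Psi(XY)+24m^2\eta\,n_I.$$

**Proof** Write $X=X_0X_1X_2$, where $X_0\in\mathcal P(\mathcal B_I)$ and $X_1,X_2$ belong to the children. Missing children are omitted.

By induction, replace $X_1$ by a member of its child's list, taking $X_0X_2Y$ as the exterior product. Then replace $X_2$ in the same way. Next replace $X_0$ by a member of $\operatorname{Net}(\mathcal B_I,T_*)$. By (4) and (6), this last change costs at most $8m^2\eta$. Types are preserved, and the resulting product $\hat X$ is formed in Step 2.

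By (4), choose $Y'\in\operatorname{Net}(\mathcal A_I^c,T_I)$ of the same type as $Y$ with $d_{T_I}(Y,Y')\le2m\eta$. Let $X'$ be the product kept for $Y'$ and the group of $\hat X$. Applying (6) twice gives

$$\Psi_{T_I}(X'Y)\le\Psi_{T_I}(\hat XY)+16m\eta|T_I|.$$

Also $d_{T_I^c}(X',\hat X)\le2\eta$, so the cost at the other nodes increases by at most $8\eta|T_I^c|$. These two increases total at most $16m^2\eta$. ∎

**Theorem 2.4** Under Assumption 1.1, Algorithm 1.2 returns an admissible $R$ with $f(R)\le f^*+\varepsilon\|y\|^2$, using $m^{O(\log^2(N/\varepsilon))}$ bit operations.

**Proof** Take $c$ and the product from Lemma 2.1, and split the product into its parts inside and outside the root box. Apply Lemma 2.3 to the inner part and (4) to the outer part. The product selected in Step 4 therefore has

$$\Psi\le f^*+O(m^3N\eta)\le f^*+\varepsilon/4\le f^*+\varepsilon\|y\|^2.$$

If $\Psi<1$, no term is truncated, and the recorded function has $f=\Psi$. Otherwise $f(0)\le1\le\Psi$. This proves the error bound.

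Two leaders of equal type lie in different classes of Lemma 2.2. Hence every grouping has at most $m^2\Xi$ leaders, and $|\mathcal L_I|\le m^4\Xi^2$. The numbers of factors, constants and intervals are polynomial, as are all bit lengths. The total time is thus $(\Xi N/\varepsilon)^{O(1)}$. ∎

We now turn to exponential fitting. Let $\mathcal E_n$ be the set of $z=(z_0,\dots,z_{m-1})\in\mathbb F^m$ such that

$$\sum_{l=0}^nq_lz_{j-l}=0\qquad(n\le j<m) \tag{8}$$

for some nonzero $(q_0,\dots,q_n)\in\mathbb F^{n+1}$. Equivalently, the $(m-n)\times(n+1)$ Hankel matrix of $z$ has rank at most $n$. This closed set contains every sequence in $\mathbb F^m$ of the form $z_j=\sum_{l=1}^nc_l\lambda_l^j$ with $c_l,\lambda_l\in\mathbb C$.

**Corollary 2.5** Given $y\in\mathbb F^m$ with rational real and imaginary parts, and $1\le n<m/2$, one can find $z\in\mathcal E_n$ with

$$\|y-z\|^2\le\operatorname{dist}(y,\mathcal E_n)^2+\varepsilon\|y\|^2$$

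in time $m^{O(\log^2(N/\varepsilon))}$.

**Proof** We may assume $y\ne0$. Put $\hat z(\omega)=\sum_jz_j\omega^j$ and $q(\omega)=\sum_lq_l\omega^l$. Condition (8) says that

$$q\hat z\equiv p\pmod{\omega^m+1}\qquad\text{for some }p\text{ with }\deg p<n. \tag{9}$$

Sequences for which $q$ is coprime to $\omega^m+1$ are dense in $\mathcal E_n$. To see this, let $u\in\mathbb F[\omega]$, of degree less than $n$, interpolate $\hat z$ at the common zeros. Then $(p+su)/(q+s)\to\hat z$ at every zero of $\omega^m+1$ as $s\downarrow0$.

By Parseval's identity, the task is therefore to minimize $\sum_{\omega^m=-1}|\hat y-p/q|^2$, and $\sum_{\omega^m=-1}|\hat y|^2=m\|y\|^2$.

Substitute $\omega=(t-1)/(t+1)$. The functions $p/q$ become exactly the functions $(t+1)R(t)$ with $R$ of type at most $(n-1,n)$ over $\mathbb F$. The nodes become $\mathrm i\cot((2j+1)\pi/(2m))$. For $\mathbb F=\mathbb C$, translate them into $\mathrm i[0,\infty)$. For $\mathbb F=\mathbb R$, keep the $\lceil m/2\rceil>n$ nodes on that half-axis and double the terms at nonzero nodes.

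This is problem (1). Its data are irrational, but computable to $b$ bits in time polynomial in $b+N$. The weights, node distances and their reciprocals are bounded by $m^{O(1)}$. The constructions of Section 1 tolerate approximate comparisons, as in Remark 1.3, so Theorem 2.4 applies. Finally recover $z$ from the rational linear system (9). ∎

**Remark 2.6** If $f^*\ge\|y\|^2/N^{O(1)}$, we may rescale $\varepsilon$ and obtain $f(R)\le(1+\varepsilon)f^*$ within the same time bound. Thus the guarantee is multiplicative for large-residual problems, the case that motivates the secant update in [1].

## 3 Hardness Results

We encode a 3-CNF formula with at most $K^2$ clauses, where $K$ is a sufficiently large power of two. The aim is to need only about $K$ bits of accuracy in the resulting fit.

Write $\tilde O(K)$ for $O(K(\log K)^{O(1)})$, and call a number *moderate* if its modulus is at most $2^{\tilde O(K)}$. A vector of signs $\pm1$ is *balanced* if its sum is zero. All numbers constructed below are rational. They arise in a bounded number of stages from explicit formulas and linear systems of size $K^{O(1)}$, so the construction takes time $K^{O(1)}$.

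**Lemma 3.1** One can construct a function

$$H(\sigma)=H_0+\sum_ag_a\sigma_a+\sum_{a\ne b}Q_{ab}\sigma_a\sigma_b$$

of an even number of signs, divided into $K$ blocks of size at most $P$, where $K\le P=\tilde O(K)$, with the following properties.

(i) If $a$ is in block $A$ and $b$ is not, then $Q_{ab}=v_au_{Ab}$. All $g_a,Q_{ab},u_{Ab},v_a,1/v_a$ are moderate.

(ii) The minimum over balanced $\sigma$ is at most $1/20$ if the formula is satisfiable, and at least $19/20$ otherwise.

**Proof** Give each occurrence of a variable its own bit, and join the occurrences of the same variable by a chain of equalities. Distribute the clauses over the $K$ vertices of a hypercube, at most $K$ to each vertex.

A vertex meets at most $6K$ equalities. Greedily color the equalities between different vertices with $12K$ colors, so that those meeting at a vertex have different colors. From both ends of an equality of color $c$, route a path to vertex $c\bmod K$ by correcting coordinates in order.

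Each ordered pair of vertices is used at most 12 times. Among all $K^2$ ordered pairs, exactly $K$ have their path at a given vertex after a given number of coordinates has been processed. So each vertex is visited $O(K\log K)$ times. Put a new bit at each visit, and replace the equality by equalities between consecutive bits.

Let $X_A$ be the integer whose binary digits are the bits now at vertex $A$. At each neighbor $B$ of $A$, add the same number of bits, forming an integer $Y_{BA}$, and require $Y_{BA}=X_A$. Using these copies, every other constraint can be stated within a single vertex.

Let $H$ be the sum of the following terms:

- $(Y_{BA}-X_A)^2$ for each ordered pair of neighbors;
- the squared difference for each equality of bits;
- $(l_1+l_2+l_3-1-e_1-e_2)^2$ for each clause with literals $l_j$, where $e_1,e_2$ are new bits at its vertex.

Then $H$ is a nonnegative integer, and it can vanish exactly when the formula is satisfiable. Double the number of bits at each vertex by adding unused ones. The minimum is then attained with exactly half of all bits equal to 1.

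The vertices are the blocks, and each has $O(K\log^2K)$ bits. Substitute $(1+\sigma_a)/2$ for each bit. Only the terms $-2X_AY_{BA}$ join different blocks. This gives the factorization in (i), with $v_a$ the binary weight of $a$ in $X_A$, or zero if $a$ does not occur there. Finally replace each zero $v_a$ by $2^{-CP}$. For a large constant $C$, this changes $H$ by at most $1/20$. ∎

Number the blocks $1,\dots,K$ and put $c_A=10A$. Give the $j$th sign $a$ of block $A$ the position $c_a=c_A+j/P$. Let $[\phi]_{b,l}$ denote the $l$th Taylor coefficient of $\phi$ at $c_b$.

**Lemma 3.2** There are an integer $k$ with $P\le k=\tilde O(K)$, functions $G_a$ and functionals $L_b$ of the form

$$G_a(t)=\sum_{l=0}^{k-1}\frac{U_{al}}{(t-c_a)^{l+1}},\qquad L_b\phi=\sum_{l=0}^{k-1}V_{bl}[\phi]_{b,l},$$

such that $|U_{al}|,|V_{bl}|,|g_a|\le2^k$ and $\sum_{a\ne b}|L_bG_a-Q_{ab}|\le1/20$.

**Proof** We use the following consequence of Lagrange's formula. Suppose that at most $P$ points have moduli and reciprocal distances bounded by $K^{O(1)}$. Then the polynomial interpolating moderate values at these points has moderate coefficients.

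For $a\in A$, and an integer $k_0$ to be chosen, put

$$G_a(t)=v_a\sum_{l<k_0}\frac{(c_A-c_a)^l}{(t-c_a)^{l+1}}=\frac{v_a}{t-c_A}\left[1-\Big(\frac{c_A-c_a}{t-c_a}\Big)^{k_0}\right]. \tag{10}$$

Fix a sign $b$ in block $B$. We construct $L_b=L_b'+L_b''$, where $L_b'$ treats the other blocks and $L_b''$ treats $B$.

For $A\ne B$ we have $[1/(t-c_A)]_{b,l}=-(c_A-c_b)^{-l-1}$. Interpolation at the points $1/(c_A-c_b)$ gives a combination $L_b'$ of the first $K$ Taylor coefficients with

$$L_b'\frac1{t-c_A}=u_{Ab}\qquad(A\ne B).$$

Its coefficients are moderate and do not depend on $k_0$. For $a\in A\ne B$ and $|t-c_b|\le2$, formula (10) gives

$$\Big|G_a(t)-\frac{v_a}{t-c_A}\Big|\le|v_a|7^{-k_0},\qquad|(t-c_B)G_a(t)|\le|v_a|. \tag{11}$$

By Cauchy's estimate, we can fix $k_0=\tilde O(K)$ so that the errors $|L_b'G_a-Q_{ab}|$, summed over all pairs in different blocks, total at most $1/40$.

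Next let $k_1\ge1$, and seek

$$L_b''\phi=\sum_{l=k_1}^{k_1+P-1}C_l\,[(t-c_B)\phi]_{b,l}.$$

For $a\in B\setminus\{b\}$, put $\xi_a=1/(c_a-c_b)$. By (10),

$$L_b''G_a=-v_a(c_a-c_B)^{k_0}\xi_a^{k_0+k_1}\sum_{l=k_1}^{k_1+P-1}C_l\binom{k_0+l-1}{l}\xi_a^{\,l-k_1}.$$

We require this to equal the moderate number $Q_{ab}-L_b'G_a$. The points $\xi_a$ satisfy $1\le|\xi_a|\le P$ and are at least $1/P$ apart. Also $c_a-c_B\ge1/P$, and the binomial coefficients are at least 1. Interpolation therefore gives a solution whose $C_l$ have a moderate bound *independent of $k_1$*.

For $a\notin B$, (11) and Cauchy's estimate bound $|L_b''G_a|$ by $2^{-k_1}$ times a moderate number independent of $k_1$. Choose $k_1=\tilde O(K)$ so that these errors also total at most $1/40$. Take $k=\tilde O(K)$ large enough, and pad with zero coefficients. ∎

We now replace each sign by a cluster of signs that interact through a Cauchy kernel.

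**Lemma 3.3** One can construct an even $M$, distinct real points $s_1,\dots,s_M$, and real numbers $\alpha_i$, $\beta_i\ne0$, $\gamma_i$, $E_0$ and $\zeta\in(0,1)$ with the following properties. The numbers $M,|\alpha_i|,|\beta_i|,|\gamma_i|,1/|s_i-s_j|$ are at most $K^{O(1)}$, and $1/\zeta$ is moderate. The minimum $E^*$ over balanced $\sigma$ of

$$E(\sigma)=\sum_{i\ne j}J_{ij}\sigma_i\sigma_j+\sum_i\gamma_i\sigma_i,\qquad J_{ij}=\frac{\alpha_i\beta_j}{s_j-s_i}, \tag{12}$$

is at most $E_0+\zeta^2/5$ if the formula is satisfiable, and at least $E_0+4\zeta^2/5$ otherwise.

**Proof** Put

$$\kappa=6k+1,\qquad D=25\kappa^4,\qquad\ell=k^{-C},\qquad\zeta=\ell^{2k},$$

where $C$ is a large integer constant. The implied constants in this proof do not depend on $C$. The cluster of $a$ consists of the points $c_a+\ell j$, $1\le j\le D$.

*Forcing a cluster to be constant.* Let $p_r$ be the monic orthogonal polynomials for counting measure on $\{1,\dots,D\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto polynomials of degree less than $\kappa$. Choose a power of two $\mu\in[\|p_\kappa\|,2\|p_\kappa\|]$, and set

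$$\alpha_j^0=p_\kappa(j)/\mu,\qquad\beta_j^0=\mu\,p_{\kappa-1}(j)/\|p_{\kappa-1}\|^2.$$

Both vectors annihilate polynomials of degree less than $6k$. Since $\|p_\kappa\|\le\|xp_{\kappa-1}\|\le D\|p_{\kappa-1}\|$, their entries have modulus at most $2D$.

The Christoffel–Darboux formula reads $\Pi_{ij}=(\alpha_i^0\beta_j^0-\alpha_j^0\beta_i^0)/(i-j)$ for $i\ne j$. Since $\operatorname{tr}\Pi=\kappa$, every sign vector on one cluster satisfies

$$\sum_{i\ne j}\frac{\alpha_i^0\beta_j^0}{\ell(j-i)}\sigma_i\sigma_j=\frac{\|\sigma-\Pi\sigma\|^2-D+\kappa}{2\ell}. \tag{13}$$

The norm vanishes for constant $\sigma$. For general $\sigma$, let $W$ be the maximum modulus of the polynomial $\Pi\sigma$ on $[1,D]$. Markov's inequality bounds its derivative by $2\kappa^2W/(D-1)$. Its values at the integers are at most $\sqrt D$ in modulus, so

$$W\le\sqrt D+\kappa^2W/(D-1),\qquad\text{whence}\qquad W\le2\sqrt D.$$

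The derivative is thus at most 1 in modulus. At a sign change of $\sigma$, the vector $\sigma-\Pi\sigma$ consequently jumps by at least 1. Hence (13) is larger by at least $1/(4\ell)$ for every nonconstant $\sigma$.

*Prescribing the interactions.* On the cluster of $a$, choose $\alpha^1,\beta^1$ supported on $1\le j\le6k$ such that

$$\sum_j\alpha_j^1(\ell j)^l=U_{al},\qquad\sum_j\beta_j^1(\ell j)^l=V_{al}\qquad(0\le l<6k),$$

where $U_{al}=V_{al}=0$ for $l\ge k$. Lagrange's formula bounds their entries by $\ell^{-k}k^{O(k)}$. On this cluster set

$$\alpha=\alpha^0+\zeta\alpha^1,\qquad\beta=\beta^0+\zeta\beta^1,\qquad\gamma_j=\zeta^2g_a/D.$$

For large $C$, the entries of $\zeta\alpha^1$ and $\zeta\beta^1$ are at most $\ell$ in modulus, and different clusters are at least $1/(2P)$ apart. So $E$ differs from the sum of the expressions (13) by at most $k^{O(1)}$, uniformly in $\sigma$. For large $C$ this is less than $1/(8\ell)$. Every balanced minimizer is then constant on each cluster.

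For vectors constant on each cluster, the quadratic terms within clusters add up to a known constant. For clusters $a\ne b$, write $s_i=c_a+x$ and $s_j=c_b+x'$, and expand

$$\frac1{s_j-s_i}=\sum_{r\ge0}\frac{(x-x')^r}{(c_b-c_a)^{r+1}}=\sum_{l,l'\ge0}x^l(x')^{l'}\,[(t-c_a)^{-l-1}]_{b,l'}.$$

In $\sum_{i\in a,\,j\in b}J_{ij}$, the terms of total degree less than $6k$ contribute exactly $\zeta^2L_bG_a$. The other terms, summed over all pairs of clusters, are bounded by $\ell^{6k}k^{O(k)}$. For large $C$ this is at most $\zeta^2/20$.

By Lemma 3.2, on these vectors $E$ differs from $E_0+\zeta^2H$ by at most $\zeta^2/10$, for a computable constant $E_0$. Finally replace every zero $\beta_i$ by $\zeta^3$, which changes $E$ everywhere by at most $\zeta^2/20$. Lemma 3.1(ii) completes the proof. ∎

The last step replaces each $s_i$ by two close nodes. One pole can fit such a pair exactly, so a fit has to choose which pairs receive a pole.

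**Lemma 3.4** With the data of Lemma 3.3, put

$$\lambda_i=\frac12\Big(\sum_{j\ne i}(J_{ij}-J_{ji})-\gamma_i\Big),\qquad E_1=2\sum_i\lambda_i-\sum_{i\ne j}J_{ij}.$$

For $\tau>0$, let $h_i=-2\tau^2\beta_i$, and take the $2M$ nodes and data

$$t_i^-=s_i,\qquad t_i^+=s_i+h_i,\qquad y_i^\pm=\tau\alpha_i\pm\big(1-\tfrac12\tau^2\alpha_i^2+\tau^3\lambda_i\big).$$

Use unit weights, $\Omega=\emptyset$, $n=M/2$ and $\nu=n-1$. There is a constant $C_1$ such that, for $\tau\le K^{-C_1}$ and either field $\mathbb F$,

$$|f^*-M-\tau^3(E_1+E^*)|\le K^{C_1}\tau^4. \tag{14}$$

**Proof** In this proof, $O(\cdot)$ hides factors $K^{O(1)}$.

*Interpolation on $n$ pairs.* Let $S$ be a set of $n$ indices. Suppose complex values $z_j^\pm$, $j\in S$, satisfy

$$|z_j^\pm|\le M+3,\qquad|z_j^+-z_j^-|\ge1/(4M). \tag{15}$$

Consider the linear system

$$\sum_{j\in S}\xi_j\frac{z_j^--z_i^+}{t_i^+-s_j}=z_i^+\qquad(i\in S).$$

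After row $i$ is divided by its diagonal entry $(z_i^--z_i^+)/h_i$, the matrix is $I+O(\tau^2)$. So the system has a solution, and

$$\xi_i=\frac{h_i}{z_i^--z_i^+}\big(z_i^++O(\tau^2)\big). \tag{16}$$

Define $\tilde p$ and $\tilde q$ by multiplying the numerator and denominator of

$$\tilde R(t)=\frac{\sum_{j\in S}\xi_jz_j^-/(t-s_j)}{1+\sum_{j\in S}\xi_j/(t-s_j)} \tag{17}$$

by $\prod_{j\in S}(t-s_j)$. Their degrees are at most $n-1$ and $n$, and $\tilde p(t_j^\pm)=z_j^\pm\tilde q(t_j^\pm)$ for $j\in S$. At all other nodes the denominator in (17) is $1+O(\tau^2)$, so $\tilde q\ne0$ there.

Put $e^2=\sum_{j\in S,\pm}|z_j^\pm-y_j^\pm|^2$. By (15), the values of $z^+z^-/(z^--z^+)$ at $z_j^\pm$ and at $y_j^\pm$ differ by $O(e)$. The latter value is $1/2+O(\tau^2)$. Hence (16) gives $\xi_jz_j^-=-\tau^2\beta_j+O(\tau^4+\tau^2e)$. For $i\notin S$ it follows that

$$\tilde R(t_i^\pm)=\tau^2\sum_{j\in S}\frac{\beta_j}{s_j-s_i}+O(\tau^4+\tau^2e).$$

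The two squared residuals at this pair therefore add up to

$$2+4\tau^3\Big(\lambda_i-\sum_{j\in S}J_{ij}\Big)+O(\tau^4+\tau^2e).$$

Let $\sigma$ be $1$ on $S$ and $-1$ elsewhere. The indicator of $i\notin S,\ j\in S$ is $(1-\sigma_i)(1+\sigma_j)/4$. By the choice of $\lambda_i$,

$$\sum_{i\notin S,\pm}|y_i^\pm-\tilde R(t_i^\pm)|^2=M+\tau^3(E_1+E(\sigma))+O(\tau^4+\tau^2e). \tag{18}$$

*Upper bound.* Take $S$ from a balanced minimizer of $E$, and take $z=y$. By (16), $\xi_j/h_j=-1/2+O(\tau)$. Thus $\tilde q$ vanishes at neither node of any pair in $S$. The real function $\tilde R$ is admissible and fits these pairs exactly. Now apply (18) with $e=0$.

*Lower bound.* It suffices to consider admissible $R=p/q$ with $f(R)\le M+1/2$. Put $z_i^\pm=R(t_i^\pm)$. The first inequality in (15) holds for all $i$.

A pair violating the second inequality costs at least $\frac12(2-\frac1{2M})^2\ge2-1/M$. So $n+1$ such pairs would cost at least $M+1$. Hence (15) holds on some set $S$ of size $n$.

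Construct $\tilde R$ from these values. The polynomial $p\tilde q-\tilde pq$ has degree at most $2n-1$ and vanishes at $2n$ nodes, so it is zero. Thus $R=\tilde R$ at the other nodes, and (18) gives

$$f(R)\ge M+\tau^3(E_1+E^*)+e^2-O(\tau^2e)-O(\tau^4).$$

Since $e^2-O(\tau^2e)\ge-O(\tau^4)$, this proves (14). ∎

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, no algorithm solves 3-SAT with $v$ variables in time $O(2^{cv})$. By the sparsification lemma [19], it excludes time $2^{o(s)}$ for formulas with $s$ clauses.

**Theorem 3.5** Restrict (1) to real nodes, real data, $w_i=1$, $\Omega=\emptyset$ and $\nu=n-1$. For either field $\mathbb F$, the following hold.

(i) It is NP-hard to decide whether $f^*$ is at most a given rational number.

(ii) Assume ETH, and let $C\ge0$ and $0<\delta\le1$. No deterministic algorithm always finds an admissible $R$ with $f(R)\le f^*+\varepsilon\|y\|^2$ in time

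$$\exp O\big((\log N)^C(\log(1/\varepsilon))^{2-\delta}\big).$$

In particular, none does so in time polynomial in $N$ and $1/\varepsilon$.

**Proof** For a formula with $s$ clauses, take $K=O(\sqrt s)$ and $\tau=\zeta^2K^{-C_1}/20$. Put $F_0=M+\tau^3(E_0+E_1)$ and $\Gamma=\tau^3\zeta^2$. Lemmas 3.3 and 3.4 give

$$f^*\le F_0+\Gamma/4\ \text{ if the formula is satisfiable},\qquad f^*\ge F_0+3\Gamma/4\ \text{ otherwise}.$$

This proves (i).

For (ii), note that $\|y\|^2\le3M$, and take $\varepsilon=\Gamma/(12M)$. The returned fit has $f(R)\le F_0+\Gamma/2$ exactly when the formula is satisfiable. Here $N=K^{O(1)}$ and $\log(1/\varepsilon)=\tilde O(K)$. The stated running time would thus decide the formula in time $\exp(s^{1-\delta/2}(\log s)^{O(1)})=2^{o(s)}$. ∎

## 4 Conclusions

Under Assumption 1.1, rational least squares problems can be solved globally, to additive error $\varepsilon\|y\|^2$, in quasi-polynomial time and without raising the degrees. The same holds for fitting by linear recurrences. For general real nodes and unrestricted poles the rational problem is NP-hard, and under ETH the exponent 2 on $\log(1/\varepsilon)$ in (3) is best possible.

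Algorithm 1.2 establishes a complexity bound. It has not been implemented, and its lists are too large for it to compete with local methods. The hard instances use clustered nodes and poles between the nodes. They give no lower bound for equally spaced nodes, for nonempty $\Omega$, or for the problem of Corollary 2.5. We also do not know whether the factor $\log m$ in the logarithm of the running time is necessary.
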